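# Randomized Subspace Iteration: A Short Proof of Gu's Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu showed that subspace iteration with a Gaussian start matrix yields, with high probability, accurate singular values and a nearly optimal rank-$k$ approximation in both the 2-norm and the Frobenius norm. We give a short, self-contained proof of this theorem, for all admissible parameters and with a smaller constant. The singular value bounds come from the Cauchy–Schwarz inequality, and the approximation bounds come from adding them up. The required tail bound comes from one Gaussian test vector and two scalar Laplace transforms. No eigenvalue density, Gaussian comparison theorem or concentration inequality is used. Gu's deterministic and average case bounds follow as well.

**Key words:** subspace iteration, randomized algorithms, low-rank approximation, singular values, Laplace transform.

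## 1. Introduction

Randomized subspace iteration is a standard method for computing low-rank approximations of large matrices [5]. This paper is about the proof of its basic accuracy guarantee, which is due to Gu [4].

Let $A$ be a real $m\times n$ matrix, $m\ge n$, with singular value decomposition (SVD) $A=U\Sigma V^T$. We write $\sigma_1\ge\dots\ge\sigma_n$ for its singular values and $u_j,v_j$ for the columns of $U,V$. For a general matrix $X$, we write $\sigma_j(X)$ for the $j$-th largest singular value and $X_k$ for a rank-$k$ truncated SVD. We take the following two textbook facts for granted [3].

**Theorem 1.1.** (Courant and Fischer; Eckart and Young) *For any matrix $X$,*

$$\sigma_j(X)=\max_{\dim S=j}\ \min_{x\in S,\ \|x\|=1}\|Xx\|,\qquad \sigma_j(X)=\|X-X_{j-1}\|_2=\min_{\operatorname{rank}Z<j}\|X-Z\|_2 .$$

The method under study is the following.

**Algorithm 1.1. Subspace Iteration**

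**Input:** $A$, integers $1\le k\le \ell<n$ and $q\ge0$, and an $n\times\ell$ start matrix $\Omega$.
**Output:** the approximation $QB_k$.

1. Form $Y=(AA^T)^qA\,\Omega$.
2. Find an $m\times \ell$ matrix $Q$ with orthonormal columns whose range contains that of $Y$.
3. Form $B=Q^TA$ and its truncated SVD $B_k$.

Throughout, $p$ is any integer with $0\le p\le\ell-k$, and

$$r=\ell-p,\qquad \tau_j=\frac{\sigma_{r+1}}{\sigma_j}\quad(1\le j\le k),\qquad \alpha=\sqrt k\,\sigma_{r+1}\tau_k^{2q}.$$

We assume $\sigma_k>0$, so that these ratios are defined. The main theorem of [4] reads as follows.

**Theorem 1.2.** (Gu [4, Theorem 5.8]) *Let $\Omega$ have independent standard normal entries, let $0<\Delta<1$, and put*

$$\mathcal C_\Delta=\frac{e\sqrt\ell}{p+1}\left(\frac2\Delta\right)^{\frac1{p+1}}\left(\sqrt{n-\ell+p}+\sqrt\ell+\sqrt{2\log\frac2\Delta}\right).$$

*With probability at least $1-\Delta$, all of the following hold:*

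$$\sigma_j(QB_k)\ge\frac{\sigma_j}{\sqrt{1+\mathcal C_\Delta^2\tau_j^{4q+2}}},\qquad j=1,\dots,k,$$

$$\|(I-QQ^T)A\|_F\le\|A-QB_k\|_F\le\sqrt{\sum_{j>k}\sigma_j^2+\alpha^2\mathcal C_\Delta^2},$$

$$\|(I-QQ^T)A\|_2\le\|A-QB_k\|_2\le\sqrt{\sigma_{k+1}^2+\alpha^2\mathcal C_\Delta^2}.$$

The proof in [4] has a deterministic half and a statistical half. The deterministic half builds a special basis and a $3\times3$ block QR factorization. It then treats the singular values by interlacing and the approximation error by a separate block projector and trace computation. Saibaba [9, Theorem 9] gave another proof of the singular value bound, based on interlacing and product inequalities. His bound for $A-QB_k$ [9, Theorem 7] has a different form and requires a singular value gap.

The statistical half imports three substantial results (see [5]): a sharp bound on the expected norm of a Gaussian matrix, Gaussian concentration of measure, and a tail bound for the pseudo-inverse of a Gaussian matrix. The last rests on Chen and Dongarra's estimate [2] for the density of the least Wishart eigenvalue. The same constant $\mathcal C_\Delta$ appears in [9, Theorem 6]. Related angle bounds were obtained by Hardt and Price [6], with unspecified constants, and by Wang and Townsend [11], through hypergeometric functions of matrix argument.

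Closest to our statistical argument is the work of Sankar, Spielman and Teng [10], who bound the inverse of a square Gaussian matrix by applying it to a random vector. Bürgisser and Cucker [1, Proposition 3.1] extended this idea to rectangular matrices, using spherical cap estimates and Stirling's formula. In our notation their tail bound has an extra factor $\sqrt{(2\ell-p-1)/(2p+2)}$, so it does not give the constant in Theorem 1.2.

Our proof makes three simplifications.

- The singular value bound needs no special basis. It follows from one application of the Cauchy–Schwarz inequality.
- The approximation error needs no analysis of the iteration beyond that. Summing the singular value bounds gives Gu's deterministic error bound.
- The three imported results are not needed. We apply the test vector of [10] to the whole random matrix that enters the bounds, and we compare Laplace transforms instead of tail probabilities. This gives a constant smaller than $\mathcal C_\Delta$ in one chain of inequalities.

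Section 2 reduces approximation errors to singular value errors, Section 3 bounds the latter for a fixed start matrix, and Section 4 treats the Gaussian start matrix. Section 4.2 recovers Gu's average case theorems and is not used in the proof of Theorem 1.2.

## 2. Setup

Since $\|Bx\|\le\|Ax\|$ for all $x$, Theorem 1.1 gives $\sigma_j(QB_k)=\sigma_j(B)\le\sigma_j$ for $j\le k$. We may therefore define $\eta\ge0$ by

$$\eta^2=\sum_{j=1}^k\left(\sigma_j^2-\sigma_j(B)^2\right).$$

**Lemma 2.1.** *In both the Frobenius norm and the 2-norm,*

$$\|(I-QQ^T)A\|\le\|A-QB_k\|\le\sqrt{\|A-A_k\|^2+\eta^2}.$$

**Remark 2.1.** The Frobenius case is the matrix Pythagorean theorem, as used for instance by Musco and Musco [7], who also study the individual terms of $\eta^2$. The passage to the 2-norm is the argument of [4, Theorem 3.4], which we include in full.

**Proof of Lemma 2.1:** Let $E=A-QB_k$. The first inequality holds because $(I-QQ^T)A=(I-QQ^T)E$. Since $\operatorname{trace}(A^TQB_k)=\operatorname{trace}(B^TB_k)=\|B_k\|_F^2$,

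$$\|E\|_F^2=\|A\|_F^2-\|B_k\|_F^2=\sum_{j>k}\sigma_j^2+\eta^2 .$$

For $2\le i\le n-k$, the matrix $QB_k+E_{i-1}$ has rank less than $k+i$ and lies at 2-norm distance $\sigma_i(E)$ from $A$. Hence $\sigma_i(E)\ge\sigma_{k+i}$, and

$$\|E\|_2^2=\|E\|_F^2-\sum_{i\ge2}\sigma_i(E)^2\le\sigma_{k+1}^2+\eta^2.\qquad\textbf{Q.E.D.}$$

## 3. Deterministic Analysis

Let $\widehat\Omega_1$ consist of the first $r$ rows of $V^T\Omega$, and $\widehat\Omega_2$ of the other $n-r$ rows. In this section $\Omega$ is any matrix for which $\widehat\Omega_1$ has full row rank, so that $\widehat\Omega_1\widehat\Omega_1^\dagger=I$. Put

$$F=\widehat\Omega_2\widehat\Omega_1^\dagger,\qquad K=\|F\|_2,\qquad \gamma=\frac{\alpha}{\sqrt k\,\sigma_1}.$$

**Theorem 3.1.** *Algorithm 1.1 satisfies*

$$\sigma_j(B)\ge\frac{\sigma_j}{\sqrt{1+K^2\tau_j^{4q+2}}},\qquad j=1,\dots,k,\tag{3.1}$$

$$\eta^2\le\frac{\alpha^2K^2}{1+\gamma^2K^2}\le\alpha^2K^2.\tag{3.2}$$

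**Remark 3.1.** The bounds are monotone in $K$, and $K\le\|\widehat\Omega_2\|_2\|\widehat\Omega_1^\dagger\|_2$. Together with Lemma 2.1, they therefore contain Theorems 4.3 and 4.4 of [4]. Inequality (3.1) is stated in terms of $K$ in [9, Theorem 9]. Finding a vector in the iterated subspace with a prescribed leading component, as we do below, is a classical device; see [8, Chapter 14].

**Proof of Theorem 3.1:** Fix $j\le k$ and let $t=K\tau_j^{2q+1}$. Take a unit vector $x\in\operatorname{span}(v_1,\dots,v_j)$ and let $y=Ax$, so that $\|y\|\ge\sigma_j$. Write $y=\sum_{i\le j}\sigma_i^{2q+1}c_iu_i$, and let $c=(c_1,\dots,c_j,0,\dots,0)^T\in\mathbb R^r$. Since $Y=U\Sigma^{2q+1}V^T\Omega$, the range of $Q$ contains

$$Y\widehat\Omega_1^\dagger c=U\Sigma^{2q+1}\begin{pmatrix}c\\ Fc\end{pmatrix}=y+w,\qquad\text{where}\quad w\perp y,\quad \|w\|\le\sigma_{r+1}^{2q+1}K\|c\|\le t\|y\|.$$

By the Cauchy–Schwarz inequality,

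$$\|y\|^2=(y+w)^Ty=(y+w)^TQQ^Ty\le\sqrt{1+t^2}\,\|y\|\,\|Bx\| .$$

Thus $\|Bx\|\ge\sigma_j/\sqrt{1+t^2}$ for all unit vectors $x$ in a $j$-dimensional subspace, which proves (3.1).

Now rewrite (3.1) as

$$\sigma_j^2-\sigma_j(B)^2\le\frac{b}{1+b/\sigma_j^2},\qquad b=K^2\sigma_{r+1}^2\tau_j^{4q}.$$

The fraction increases with $b$ and with $\sigma_j$. Inserting $b\le\alpha^2K^2/k$ and $\sigma_j\le\sigma_1$ and summing over $j$ gives (3.2). **Q.E.D.**

## 4. Statistical Analysis

From now on $\Omega$ is standard Gaussian. By rotational invariance, $\widehat\Omega_1$ and $\widehat\Omega_2$ are independent standard Gaussian matrices. Almost surely $\widehat\Omega_1$ has full row rank and $K>0$. It remains to bound the tail of $K$.

### 4.1. Statistical Tools

Let $g$ denote a standard normal variable, and $\chi_\nu$ the length of a standard Gaussian vector in $\mathbb R^\nu$. We need three classical scalar facts.

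**Lemma 4.1.** *For $s>0$ and integers $d,\nu\ge1$,*

$$\text{(a)}\ \ \mathbb E\,e^{-s^2/(2g^2)}=e^{-s},\qquad \text{(b)}\ \ \mathbb E\,e^{-s^2\chi_d^2/2}\le s^{-d},\qquad \text{(c)}\ \ \mathbb E\,\chi_\nu^d\le(\nu+d-1)^{d/2}.$$

**Proof of Lemma 4.1:** The left side of (a) is $f(s)=\sqrt{2/\pi}\int_0^\infty e^{-x^2/2-s^2/(2x^2)}\,dx$. Differentiating and then substituting $x\mapsto s/x$ gives $f'=-f$, and $f(0+)=1$. The left side of (b) equals $(\mathbb E\,e^{-s^2g^2/2})^d=(1+s^2)^{-d/2}$. For (c), the arithmetic–geometric mean inequality gives

$$(\mathbb E\chi_\nu^d)^2\le\mathbb E\chi_\nu^{2d}=\nu(\nu+2)\cdots(\nu+2d-2)\le(\nu+d-1)^d.\qquad\textbf{Q.E.D.}$$

**Theorem 4.2.** *For all $t>0$,*

$$\mathbb P\{K\ge t\}\le\left(\frac Lt\right)^{p+1},\qquad\text{where}\quad L=\frac{e\sqrt{\ell\,(n-\ell+2p)}}{p+1}.$$

**Remark 4.1.** Inequality (4.1) below and the description of $\widehat\Omega_1^\dagger e_1$ come from [10, 1]. We have not seen the Laplace transform step (4.3) elsewhere. With $\widehat\Omega_2$ left out, the same proof gives $\mathbb P\{\|\widehat\Omega_1^\dagger\|_2\ge et\sqrt\ell/(p+1)\}\le t^{-(p+1)}$, which is exactly the pseudo-inverse bound quoted in [4, Lemma 5.2].

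**Proof of Theorem 4.2:** Let $d=p+1$, and let $z\in\mathbb R^r$ be a standard Gaussian vector independent of $\Omega$. If $g$ is the component of $z$ along a leading right singular vector of $F$, then

$$\|Fz\|\ge K|g|,\tag{4.1}$$

and $g$ is standard normal conditionally on $F$.

Next we find the law of $\|Fz\|$. Let $S\subseteq\mathbb R^\ell$ be the orthogonal complement of rows $2,\dots,r$ of $\widehat\Omega_1$, and let $h$ be the projection of the first row onto $S$. The space $S$ has dimension $d$ and is independent of the first row, so $\|h\|\sim\chi_d$. The vector $\widehat\Omega_1^\dagger e_1$ is the shortest vector in $S$ whose inner product with the first row is $1$, so it equals $h/\|h\|^2$. By rotational invariance, $\|\widehat\Omega_1^\dagger x\|\sim\|x\|/\chi_d$ for every fixed $x$. Also $\|\widehat\Omega_2y\|\sim\|y\|\,\chi_{n-r}$ for every fixed $y$. As $z$, $\widehat\Omega_1$ and $\widehat\Omega_2$ are independent,

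$$\|Fz\|\sim\frac{\chi_r\,\chi_{n-r}}{\chi_d},\qquad\text{with three independent factors.}\tag{4.2}$$

For $s>0$, apply in turn Lemma 4.1(a) conditionally on $F$, then (4.1) and (4.2), then Lemma 4.1(b) conditionally on $\chi_r$ and $\chi_{n-r}$, and finally Lemma 4.1(c):

$$\mathbb E\,e^{-s/K}=\mathbb E\exp\left(-\frac{s^2}{2K^2g^2}\right)\le\mathbb E\exp\left(-\frac{s^2\chi_d^2}{2\chi_r^2\chi_{n-r}^2}\right)\le\frac{\mathbb E\chi_r^d\ \mathbb E\chi_{n-r}^d}{s^d}\le\left(\frac{\sqrt{\ell(n-\ell+2p)}}{s}\right)^{d}.\tag{4.3}$$

The left side is at least $e^{-s/t}\,\mathbb P\{K\ge t\}$. Choose $s=td$. **Q.E.D.**

### 4.2. Average Case Error Bounds

Integrating Theorem 4.2 gives the average case bounds of [4, Theorems 5.6 and 5.7], whose original proofs take up much of the supplement to that paper. Fix either the Frobenius norm or the 2-norm, and let $\mu=n$ or $\mu=k+1$, respectively. Put

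$$\delta=\|A-A_k\|,\qquad \varepsilon_j=\tau_j^{2q+1},\qquad \mathcal C=\frac{4e\sqrt\ell}{p+1}\left(\sqrt{n-\ell+p}+\sqrt\ell+7\right).$$

Since $p<\ell<n$, we have $e\le L\le\mathcal C/4$. We assume $\sigma_{r+1}>0$, as otherwise $\eta=0$ and the output is optimal.

**Theorem 4.3.** *For $j=1,\dots,k$,*

$$\mathbb E\,\sigma_j(QB_k)\ge\begin{cases}\sigma_j\big/\sqrt{1+\mathcal C^2\varepsilon_j^2},&p\ge2,\\[4pt] \sigma_j\big/\left(1+\mathcal C^2\varepsilon_j^2\log\sqrt{\mathcal C^2+\varepsilon_j^{-2}}\right),&p=1,\\[4pt] \sigma_j\big/(1+\mathcal C\varepsilon_j),&p=0,\end{cases}$$

*and*

$$\mathbb E\,\|A-QB_k\|\le\begin{cases}\sqrt{\delta^2+\mathcal C^2\alpha^2},&p\ge2,\\[4pt] \delta+\dfrac{\mathcal C^2\alpha^2}{\delta}\log\sqrt{\mathcal C^2+\delta^2/\alpha^2},&p=1,\\[8pt] \delta+\sqrt\mu\,\mathcal C\,\sigma_{r+1}\tau_k^{2q}\log\left(1+k\sigma_1^2/\delta^2\right),&p=0.\end{cases}$$

**Proof of Theorem 4.3:** By Theorem 4.2, $K$ is stochastically dominated by $L\xi^{-1/(p+1)}$, where $\xi$ is uniform on $(0,1)$. Let $\Phi(a)=\mathbb E\sqrt{1+a^2K^2}$. For $p\ge1$, Lemma 2.1, Theorem 3.1 and Jensen's inequality give

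$$\mathbb E\,\sigma_j(B)\ge\sigma_j/\Phi(\varepsilon_j),\qquad \mathbb E\,\|A-QB_k\|\le\delta\,\Phi(\alpha/\delta),$$

so one estimate of $\Phi$ proves both claims.

If $p\ge2$, then $\mathbb EK^2\le L^2\,\mathbb E\,\xi^{-2/3}=3L^2\le\mathcal C^2$, and hence $\Phi(a)\le\sqrt{1+\mathcal C^2a^2}$.

If $p=1$, put $b=a^2L^2$. From $\sqrt{1+x}-1\le x/\sqrt{1+x}$ we get

$$\Phi(a)-1\le\int_0^1\frac{b\,d\xi}{\sqrt{\xi(\xi+b)}}=2b\log\frac{1+\sqrt{1+b}}{\sqrt b}\le b\log\left(4+\frac4b\right)\le\mathcal C^2a^2\log\sqrt{\mathcal C^2+a^{-2}}.$$

Now let $p=0$. With $b=\varepsilon_jL$, inequality (3.1) gives

$$\frac{\mathbb E\,\sigma_j(B)}{\sigma_j}\ge\int_0^1\frac{\xi\,d\xi}{\sqrt{\xi^2+b^2}}=\frac1{\sqrt{1+b^2}+b}\ge\frac1{1+2b}\ge\frac1{1+\mathcal C\varepsilon_j}.$$

For the approximation error, we have $\eta\le\sqrt k\,\sigma_1$ by definition, and $\mathbb P\{\eta\ge x\}\le\alpha L/x$ by (3.2) and Theorem 4.2. Define $\theta$ by $\sinh\theta=\sqrt k\,\sigma_1/\delta$. Then

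$$\mathbb E\sqrt{\delta^2+\eta^2}-\delta=\int_0^{\sqrt k\sigma_1}\frac{x\,\mathbb P\{\eta\ge x\}}{\sqrt{\delta^2+x^2}}\,dx\le\alpha L\,\theta .$$

Concavity of $\tanh$ on $[0,\theta]$ gives $\theta\tanh\theta\le2\int_0^\theta\tanh x\,dx=\log(1+\sinh^2\theta)$. Therefore

$$\alpha\theta\le\sigma_{r+1}\tau_k^{2q}\sqrt{k+\delta^2/\sigma_1^2}\ \log\left(1+k\sigma_1^2/\delta^2\right).$$

Since $k+\delta^2/\sigma_1^2\le\mu$, Lemma 2.1 completes the proof. **Q.E.D.**

### 4.3. Large Deviation Bounds

We now obtain the main theorem, in a slightly stronger form.

**Theorem 4.4.** *Theorem 1.2 holds, and it remains true when $\mathcal C_\Delta$ is replaced by the smaller constant*

$$L_\Delta=\frac{e\sqrt{\ell\,(n-\ell+2p)}}{p+1}\left(\frac1\Delta\right)^{\frac1{p+1}}.$$

**Remark 4.2.** No singular value gap is assumed, and the cases $p=0$ and $p=1$ are included. Because $\tau_j\le1$ and $\sigma_{r+1}\le\sigma_{k+1}$, the rank-revealing bounds of [4, Corollary 5.9] also hold with $L_\Delta$.

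**Proof of Theorem 4.4:** By Theorem 4.2, $K\le L_\Delta$ with probability at least $1-\Delta$. On this event, (3.1) gives the singular value bounds, and (3.2) with Lemma 2.1 gives the bounds in both norms. Finally $L_\Delta<\mathcal C_\Delta$, because $\sqrt{n-\ell+2p}\le\sqrt{n-\ell+p}+\sqrt\ell$. **Q.E.D.**

## 5. Conclusions and Future Work

Gu's deterministic, average case and large deviation bounds all follow from two estimates: the singular value inequality (3.1) and the Laplace transform inequality (4.3). Both have short proofs from textbook facts.

The factor $k$ in $\alpha^2$ enters only when the singular value errors are added. This is natural for the Frobenius norm, where the upper bound in Lemma 2.1 is an identity. Our argument does not decide whether that factor is needed in the 2-norm bound for $A-QB_k$.
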